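\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{assumption}{\bfseries Assumption}

\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\R{\mathbb{R}}
\def\H{\mathcal{H}}
\def\F{\mathcal{F}}
\def\N{\mathcal{N}}
\def\X{\mathcal{X}}
\def\S{\mathcal{S}}

\title{\LARGE \bfseries A Short Proof of Byzantine Fault-Tolerance \\
for Projected Consensus under Minimal Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns decentralized optimization by $n$ agents, at most $f$ of
which are Byzantine faulty. Gupta, Doan and Vaidya proved that projected
consensus with their comparative elimination filter converges linearly to the
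minimizer of the non-faulty agents' aggregate cost, if the costs have
$2f$-redundancy and $f/(n-f)$ is below an explicit threshold. We give a short,
self-contained proof of their theorem. It bounds the mean of the vectors that
an agent retains, using one inequality for the non-faulty senders and one for
the faulty senders. The same argument gives a larger threshold and permits
every step size up to $1/(n-f)$.
\end{abstract}

\section{\bfseries Introduction}
\label{sec:intro}

Let $n$ agents, numbered $1,\ldots,n$, communicate in synchronous rounds over a
complete network. Agent $i$ holds a convex differentiable cost
$Q_i:\R^d\to\R$. At most $f$ agents, where $1\le f<n$, are Byzantine
faulty~\cite{lamport}: they can send anything, and they need not send the same
thing to everyone. We write $\H$ for the unknown set of non-faulty agents, so
that $|\H|\ge n-f$. Optimization in this model goes back to Su and
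Vaidya~\cite{su}. The goal studied here is the following.

\medskip
\begin{definition}[Exact fault-tolerance]
An algorithm has {\em exact fault-tolerance} if, whatever the faulty agents do,
it lets every agent in $\H$ compute a point
\[
x^*_\H\in\arg\min_{x\in\R^d}\sum_{i\in\H}Q_i(x).
\]
\end{definition}
\medskip

Gupta and Vaidya~\cite{podc} showed that this goal requires the costs to be
redundant in the following sense.

\medskip
\begin{definition}[$2f$-redundancy]
The non-faulty agents have {\em $2f$-redundancy} if $\sum_{i\in\S}Q_i$ and
$\sum_{i\in\H}Q_i$ have the same minimizers whenever $\S\subseteq\H$ and
$|\S|\ge n-2f$.
\end{definition}
\medskip

Gupta, Doan and Vaidya~\cite{gdv} obtained exact fault-tolerance under this
condition, for a bounded fraction of faulty agents, by adding a
{\em comparative elimination} (CE) filter to projected consensus~\cite{nop}. An
agent drops the $f$ messages farthest from its own estimate, moves toward the
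rest, and projects onto the minimizers of its own cost. Our purpose is to give
a simpler proof of their convergence theorem.

\subsection{\bfseries Summary of our contributions}

We prove the following result, stated precisely in Section~\ref{sec:ft}.

\medskip
{\bf Theorem} ({\em Informal}): Let the non-faulty costs be $\mu$-smooth and
$2f$-redundant, with a $\lambda$-strongly convex average. The algorithm
of~\cite{gdv} converges linearly to $x^*_\H$ for every step size in
$(0,\,1/(n-f)]$, provided that
\[
f/(n-f)<\lambda/(5\mu).
\]

This contains~\cite[Theorem 1]{gdv}, which asks for a sufficiently small step
size and for the stronger condition $f/(n-f)<(\sqrt{1+\lambda/\mu}-1)^2$.

The proof in~\cite{gdv} expands the squared error in powers of the step size.
It writes the first-order term as fault-free consensus plus a perturbation, and
symmetrizes over pairs of agents. It then passes from pairwise distances to
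gradient norms, and from gradient norms to the error. The second-order term
needs a separate estimate, against which the step size is tuned.

We need none of these steps. Before projection, an agent's update is a convex
combination of its estimate and the mean $y$ of the vectors it retains, so it
is enough to bound $y$. The idea is to {\em evaluate the costs at $y$ itself}.
Strong convexity bounds their sum from below and smoothness bounds it from
above. Comparing the two bounds controls all the retained non-faulty vectors at
once, and the triangle inequality controls the faulty ones.

\subsection{\bfseries Related work}

The closest work besides~\cite{gdv} is by Zhu, Lin, Velasquez and
Liu~\cite{zhu}. They analyze the same iteration for convex constraint sets
under a regularity hypothesis, and keep the expansion, the symmetrization and
the second-order estimate of~\cite{gdv}. We know of no earlier proof of the
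theorem that avoids these steps. Exact fault-tolerance under $2f$-redundancy
has also been proved for other algorithms, including peer-to-peer gradient
descent~\cite{p2p}, server-based local gradient descent~\cite{fed}, and the
exchange of entire minimum sets~\cite{liu}. The threshold in~\cite{fed} is also
linear in $\lambda/\mu$, but it relies on a trusted server that holds a single
estimate.

The mean $y$ is the nearest neighbor average of Farhadkhani et al.~\cite{nna},
called nearest neighbor mixing by Allouah et al.~\cite{nnm}. Those works
measure it against the mean of the non-faulty vectors. Here we measure it
against $x^*_\H$.

Several ingredients of our proof are known, and we prove each where it is used.
The potential function and the pairing of retained faulty messages with
discarded non-faulty ones come from~\cite{gdv}. The fact that redundancy forces
a common minimizer comes from~\cite{podc}. Inequality~\eqref{eqn:sandwich} is a
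form of linear regularity, the usual hypothesis for projection
methods~\cite{bb,nrp}. The two quadratic bounds behind it are standard, for
instance in the study of gradient methods under interpolation~\cite{ma}. Our
contribution is to apply that inequality at the filtered mean, and the short
argument that results.

\section{\bfseries The Algorithm and Its Fault-Tolerance}
\label{sec:algo}

For $i\in\H$, let $\X_i=\arg\min_x Q_i(x)$. This set is closed and convex, and
Section~\ref{sec:proof} shows that it is nonempty under our hypotheses. We
write $[\,\cdot\,]_{\X_i}$ for the Euclidean projection onto it.
Algorithm~\ref{algo} restates the method of~\cite{gdv}. By construction,
$x_i^t\in\X_i$ for all $i\in\H$ and $t\ge0$.

\begin{algorithm}[htb!]
Agent $i\in\H$ starts from any $x_i^0\in\X_i$ and performs three steps for
$t=0,1,\ldots$.

\smallskip
{\bf Step S1 (Broadcast):} Send $x_i^t$ to the other agents, and record a
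vector $m^t(i,j)$ from each $j\ne i$. This vector equals $x_j^t$ for $j\in\H$,
and is arbitrary otherwise. (Silence is recorded as the zero vector.)

\smallskip
{\bf Step S2 (CE filter):} Let $\F_i^t$ consist of the $n-f-1$ agents $j\ne i$
with the smallest values of $\norm{x_i^t-m^t(i,j)}$. Ties may be resolved in
any way.

\smallskip
{\bf Step S3 (Projected consensus):} With step size $\eta$, set
\begin{equation}
x_i^{t+1}=\Big[x_i^t-\eta\sum_{j\in\F_i^t}\big(x_i^t-m^t(i,j)\big)\Big]_{\X_i}.
\label{eqn:update}
\end{equation}
\caption{Projected consensus with CE filter~\cite{gdv}}
\label{algo}
\end{algorithm}

\subsection{\bfseries Fault-Tolerance Property}
\label{sec:ft}

Let $Q_\H=\frac1{|\H|}\sum_{i\in\H}Q_i$. The assumptions are those
of~\cite{gdv}.

\medskip
\begin{assumption}[Existence]
\label{asp:exist}
$Q_\H$ has a minimizer $x^*_\H\in\R^d$.
\end{assumption}

\medskip
\begin{assumption}[Lipschitz smoothness]
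\label{asp:smooth}
For some $\mu>0$, all $i\in\H$ and all $x,y\in\R^d$,
\[
\norm{\nabla Q_i(x)-\nabla Q_i(y)}\le\mu\norm{x-y}.
\]
\end{assumption}

\medskip
\begin{assumption}[Strong convexity]
\label{asp:convex}
For some $\lambda>0$ and all $x,y\in\R^d$,
\[
\iprod{x-y}{\nabla Q_\H(x)-\nabla Q_\H(y)}\ge\lambda\norm{x-y}^2.
\]
\end{assumption}
\medskip

Put $\kappa=\lambda/\mu$. The fault-tolerance margin of~\cite{gdv} and the
margin produced by our proof are, respectively,
\[
\alpha=\big(\sqrt{1+\kappa}-1\big)^2-\frac{f}{n-f},
\quad
\gamma=\kappa(n-f)-5f.
\]

\begin{theorem}
\label{thm:main}
Let the non-faulty agents satisfy
Assumptions~\ref{asp:exist}--\ref{asp:convex} and have $2f$-redundancy. If
$\alpha>0$, or more generally if $\gamma>0$, then every execution of
Algorithm~\ref{algo} with $0<\eta\le1/(n-f)$ satisfies
\[
\sum_{i\in\H}\norm{x_i^t-x^*_\H}^2\le
\rho^t\sum_{i\in\H}\norm{x_i^0-x^*_\H}^2,\quad\forall t\ge0,
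\]
where
\[
\rho=1-\frac{\eta\,(n-f)\,\gamma}{n+f+\gamma}\in(0,1).
\]
\end{theorem}
\medskip

The choice $\eta=1/(n-f)$ requires no knowledge of $\lambda$ or $\mu$, and it
gives a rate that depends only on $\kappa$ and $f/n$. By comparison, the
estimates in~\cite{gdv} require $\eta=O(n^{-2})$ and give $1-\rho=O(n^{-1})$.

\section{\bfseries Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

First, $\alpha>0$ implies $\gamma>0$. Indeed, $\nabla Q_\H$ is
$\mu$-Lipschitz, so Assumption~\ref{asp:convex} forces $\kappa\le1$. Hence
$s=\sqrt{1+\kappa}<3/2$, and $(s-1)^2=\kappa\,\frac{s-1}{s+1}<\kappa/5$.

Next, let $j\in\H$. The set $\H\setminus\{j\}$ has at least $n-f-1\ge n-2f$
members, so $x^*_\H$ minimizes the aggregate cost both with and without $Q_j$.
Subtracting the two gradients gives $\nabla Q_j(x^*_\H)=0$, that is,
$x^*_\H\in\X_j$. After moving the origin and adding constants to the costs, we
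may therefore assume that
\[
x^*_\H=0\in\X_j\quad\text{and}\quad\min Q_j=0,\qquad\forall j\in\H.
\]
For every $y\in\R^d$ and every choice of points $p_j\in\X_j$,
\begin{equation}
\frac{\lambda|\H|}{2}\norm{y}^2\le\sum_{j\in\H}Q_j(y)
\le\frac\mu2\sum_{j\in\H}\norm{y-p_j}^2.
\label{eqn:sandwich}
\end{equation}
The left inequality is Assumption~\ref{asp:convex} integrated along the segment
from $0$ to $y$. The right one is Assumption~\ref{asp:smooth} integrated along
the segments from $p_j$ to $y$. In each case, the function and its gradient
vanish at the starting point.

Fix an iteration $t$, omit the superscript $t$, and let
$V=\sum_{j\in\H}\norm{x_j}^2$. For $i\in\H$, put $\N_i=\F_i\cup\{i\}$ and
$m(i,i)=x_i$. The mean of the $n-f$ vectors that agent $i$ retains is
\[
y_i=\frac1{n-f}\sum_{j\in\N_i}m(i,j).
\]
Thus $2(n-f)\norm{y_i}^2=\sum_{j\in\N_i}2\iprod{y_i}{m(i,j)}$. Part I bounds
the non-faulty terms of this sum, and Part II the faulty terms.

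\medskip
\noindent{\bf Part I (Non-faulty senders):}
In~\eqref{eqn:sandwich} take $y=y_i$, with $p_j=x_j$ if $j\in\N_i$ and $p_j=0$
otherwise. Expanding the squares gives
\begin{equation}
\sum_{j\in\N_i\cap\H}\!\!2\iprod{y_i}{x_j}\le
(1-\kappa)|\H|\norm{y_i}^2+\!\!\sum_{j\in\N_i\cap\H}\!\!\norm{x_j}^2.
\label{eqn:honest}
\end{equation}

\medskip
\noindent{\bf Part II (Faulty senders):}
Since $|\N_i|=n-f\le|\H|$, the agents $k\in\N_i\setminus\H$ can be paired with
distinct agents $j\in\H\setminus\N_i$. In each pair, the filter kept $k$ and
dropped $j$, so $\norm{m(i,k)-x_i}\le\norm{x_j-x_i}$. Hence
$\norm{m(i,k)}\le2\norm{x_i}+\norm{x_j}$, and $2uv\le u^2+v^2$ gives
\begin{equation}
2\iprod{y_i}{m(i,k)}\le3\norm{y_i}^2+2\norm{x_i}^2+\norm{x_j}^2.
\label{eqn:faulty}
\end{equation}

\medskip
\noindent{\bf Final step:}
Let $b=n-|\H|\le f$ be the number of faulty agents. Add~\eqref{eqn:honest} and
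the at most $b$ inequalities~\eqref{eqn:faulty}. Their last terms involve
distinct agents $j\in\H$, so they total at most $V$. Therefore,
\begin{align*}
2(n-f)\norm{y_i}^2\le{}&\big(|\H|+3b-\kappa|\H|\big)\norm{y_i}^2\\
&+2b\norm{x_i}^2+V.
\end{align*}
As $|\H|+3b\le n+2f$ and $\kappa|\H|\ge5f+\gamma$, it follows that
$(n+f+\gamma)\norm{y_i}^2\le2b\norm{x_i}^2+V$. Summing over $i\in\H$, and using
$2b+|\H|\le n+f$, yields
\begin{equation}
\sum_{i\in\H}\norm{y_i}^2\le\frac{n+f}{n+f+\gamma}\,V.
\label{eqn:mean}
\end{equation}
With $\theta=\eta(n-f)\in(0,1]$, the update~\eqref{eqn:update} reads
$x_i^{t+1}=[(1-\theta)x_i+\theta y_i]_{\X_i}$. Projection onto a closed convex
set containing $0$ does not increase the norm. By the convexity of
$\norm{\cdot}^2$ and~\eqref{eqn:mean},
\[
\sum_{i\in\H}\norm{x_i^{t+1}}^2\le
(1-\theta)V+\theta\sum_{i\in\H}\norm{y_i}^2\le\rho\,V.
\]
Induction on $t$ completes the proof.\hfill$\blacksquare$

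\section{\bfseries Examples}
\label{sec:ex}

Two examples with $d=1$ show the limits of the theorem. Neither is used in its
proof.

\medskip
{\em The threshold has the right order.} Let $n>3f$, with exactly $f$ faulty
agents. Give $2f$ non-faulty agents the cost $x^2/2$, and the other $n-3f$ the
cost $0$. Then $\mu=1$ and $\lambda=2f/(n-f)$, so $f/(n-f)=\lambda/(2\mu)$. Any
$n-2f$ non-faulty agents include one with a quadratic cost, so $2f$-redundancy
holds, with $x^*_\H=0$.

The agents with quadratic costs stay at $0$. Start the other non-faulty agents
at $1$, and let the faulty agents always send $2$. An agent at $1$ may resolve
the tie in Step S2 by dropping $f$ zeros. The remaining $f$ zeros and $f$ twos
cancel in~\eqref{eqn:update}, so this agent never moves, whatever the step
size. Thus the constant $5$ in the condition $f/(n-f)<\lambda/(5\mu)$ cannot be
lowered below $2$.

\medskip
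{\em The case $f=0$.} The condition $f\ge1$ is implicit in~\cite{gdv}, and the
statement is false without it. For $f=0$, redundancy is vacuous, and two agents
with costs $(x-1)^2$ and $(x+1)^2$ stay at $1$ and $-1$ forever. In general,
since $x_j^t\in\X_j$, convergence requires $x^*_\H\in\X_j$ for all $j\in\H$.
Our proof uses redundancy and $f\ge1$ only to obtain this property. It
therefore also covers every instance with $f=0$ in which the conclusion is
true.

\section{\bfseries Summary}
\label{sec:sum}

We have reproved the fault-tolerance theorem of Gupta, Doan and Vaidya by
showing that the agents' filtered means contract the total squared error. The
proof adds two inequalities and applies convexity. It holds for every step size
up to $1/(n-f)$, under the weaker condition $f/(n-f)<\lambda/(5\mu)$, which is
optimal for this algorithm up to a constant factor.

\end{document}
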